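# ROBUST SCATTER MATRICES WITH DATA-DEPENDENT SCALES: SHARP CONDITIONS FOR CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Louart and Couillet showed that the weights of a robust scatter matrix concentrate when the data are concentrated vectors multiplied by independent scales and the weight function $u$ is stable. We prove this concentration for scales that depend on the data. If each datum has total influence at most $s$ on the scales, the worst-case error has exact order $\sqrt{\log n/n}+(s/n)\log(en/s)$. With a bounded number of classes, the scales may instead be arbitrary functions of the past, at no cost in rate. Stability is relaxed to $\inf t^2u'(t)>-1$, and the constant $-1$ is optimal. The estimator may then have several solutions, which we count exactly in the nondegenerate case.

***Index Terms*—** Scatter matrix, concentration of measure, dependent scales, generic chaining.

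## 1. INTRODUCTION

Consider observations $x_i=\sqrt{\tau_i}\,w_i\in\mathbb R^p$, $1\le i\le n$, where $W=[w_1,\dots,w_n]$ carries the information and the scales $\tau_i>0$ may be heavy-tailed. A *robust scatter matrix* ([1], [2]) is a positive semidefinite solution of

$$\hat C=\frac1n\sum_{i=1}^n u\Big(\frac1n x_i^T(\hat C+\gamma I_p)^{-1}x_i\Big)x_ix_i^T,\tag{1}$$

with $\gamma>0$ and $u\ge0$. Its behavior for comparable $p$ and $n$ was studied in [3] and [4].

For concentrated $W$, Louart and Couillet [5, Theorem 3] compare the vector $\Delta^-$ of leave-one-out quadratic forms, which determines the weights in (1), with the solution $\tilde\Delta$ of an explicit equation. Their bound reads

$$\mathbb P\big(\max_i|\Delta^-_i-\tilde\Delta_i|\ge\varepsilon\big)\le Ce^{-c\varepsilon\sqrt{n/\log n}}.$$

It requires $\tau$ independent of $W$, a bounded number of classes, $\sup tu(t)<1$, and $u$ *stable*, that is, $1$-Lipschitz for the metric $|\log x-\log y|$. Their later article [6] allows $n$ distinct laws and gives the tail $Ce^{-cn\varepsilon^2}$ for the resolvent, with the same kind of $u$ and independent scales. Romanov, Kur and Nadler [7, Theorem 3] obtain $Cn^2e^{-cn\varepsilon^2}$ for the weights, for several families of i.i.d. data without scales and for monotone stable $u$.

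Independence excludes scales that react to the data, as in volatility models or under adversarial rescaling. Our main result, Theorem 2, covers both situations and a class of mappings $u$ containing redescending ones. For independent scales it gives the tail $Cne^{-cn\varepsilon^2}$, which implies the bound above. Section 5 shows that the rate and the condition on $u$ are optimal, and counts the solutions.

The proof first confines all solutions to a deterministic set of small width, then controls each coordinate uniformly on that set. Several tools are borrowed. The contraction argument and the change of variable $\eta$ come from [5] (see also [3]), and the analysis at fixed weights follows [8]. Uniform control over diagonal matrices is used for deformed GOE matrices in [9] and [10]. The martingale interpolation is of the kind used in [11].

## 2. A CONCENTRATION FRAMEWORK FOR DATA-DEPENDENT WEIGHTS

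The operator, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Weights are treated as diagonal matrices, identified with points of $\mathbb R^n$. On them these norms are the $\ell^\infty$, $\ell^2$ and $\ell^1$ norms, and functions act entrywise. On column vectors, $\|\cdot\|$ is Euclidean. Let $C_i=\mathbb E[w_iw_i^T]$ and fix $K\ge1$.

**Assumption 1.** *The $w_i$ are independent, $p\le Kn$, $\|C_i\|\le K$ and $\operatorname{Tr}C_i\ge n/K$.*

**Assumption 2.** *Every $f$ that is $1$-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le2e^{-t^2/K^2}$ for all $t>0$.*

Constants $C,c>0$ depend only on the parameters declared fixed, and $n$ is larger than such a constant.

We use two known results. The first is the Hanson–Wright inequality [12, Theorem 2.3], with the linear term added. If a vector $\xi$ is concentrated as in Assumption 2 and $B$ is symmetric, then with probability at least $1-2e^{-x}$,

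$$|\xi^TB\xi-\mathbb E\xi^TB\xi|\le C\sqrt x\,(\|B\|_F+\|B\,\mathbb E\xi\|)+Cx\|B\|.\tag{2}$$

The second concerns the *width* $\mathcal W(T)=\mathbb E\sup_{t\in T}\sum_j g_jt_j$, where the $g_j$ are i.i.d. with density $e^{-|x|}/2$. By [13], it is equivalent up to universal factors to the chaining functional $\gamma_2(T,\ell^2)+\gamma_1(T,\ell^\infty)$. Hence entrywise Lipschitz maps increase it by at most a constant factor. Suppose that $T\subset[0,1]^n$ and that, for all $t,t'\in T$ and $x>0$,

$$\mathbb P\big(|Z_t-Z_{t'}|>C\sqrt x\|t-t'\|_F+Cx\|t-t'\|\big)\le2e^{-x}.$$

Then [14, Theorem 3.5] gives, for $t_0\in T$ and $1\le x\le n$,

$$\mathbb P\Big(\sup_{t\in T}|Z_t-Z_{t_0}|>C\mathcal W(T)+C\sqrt{nx}\Big)\le e^{-x}.\tag{3}$$

Put $Y=W/\sqrt n=[y_1,\dots,y_n]$ and $S=Y^TY$.

**Lemma 1.** *There are $a,b>0$ and $0<\alpha\le1/(2K^2)$, depending only on $K$, such that the following event $\Omega$ has probability at least $1-Ce^{-cn}$: $\|Y\|\le b$, and $\|Yv\|\ge a\|v\|$ whenever $v$ has at most $2\alpha n$ nonzero entries.*

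*Proof.* This is the usual restricted isometry argument. Since $\|\mathbb Ew_i\|^2\le K$, a unit vector $v$ satisfies

$$\mathbb E\|Yv\|^2=\|\mathbb EYv\|^2+\frac1n\sum_iv_i^2(\operatorname{Tr}C_i-\|\mathbb Ew_i\|^2)\in\Big[\frac1{2K},2K^2\Big].$$

As $\|Yv\|$ is $n^{-1/2}$-Lipschitz in $W$, a $\frac12$-net of size $5^n$ gives $b$. Also $\mathbb P(\|Yv\|<2a)\le2e^{-cn}$ for a suitable $a$. Sparse unit vectors have an $(a/b)$-net of size $e^{Cn\alpha\log(1/\alpha)}$, so a union bound concludes for small $\alpha$. □

Write $\mathbb P',\mathbb E'$ for conditioning on $\Omega$. Lipschitz functions on $\Omega$ extend to the whole space, so they satisfy Assumption 2 under $\mathbb P'$ with a larger constant.

Fix $M\ge1$. Let $\mathcal A$ be the set of diagonal $D\ge0$ with at most $\alpha n$ entries above $M$. We parametrize it by $\theta=D/(1+D)$ and set

$$Q(D)=(I+YDY^T)^{-1},\qquad q_i(D)=y_i^TQ_{-i}(D)y_i,\qquad N=(I-\theta+S\theta)^{-1}.$$

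A subscript $-i$ or $-ij$ means that the corresponding weights are set to $0$. Let $\mathcal B=[m,1/m]^n$, with $m$ a small enough constant.

**Lemma 2.** *On $\Omega$, for $D,D'\in\mathcal A$ and $v\in\mathbb R^p$, we have $\|N\|\le C$, $q(D)\in\mathcal B$, and*

$$Q(D)-Q(D')=YN^T(\theta'-\theta)N'Y^T,\tag{4}$$

$$|v^T(Q(D)-Q(D'))v|\le C\|v\|\,\|\theta-\theta'\|_F\max_{j:\,\theta_j\ne\theta_j'}|y_j^TQ_{-j}(D)v|.\tag{5}$$

*Proof.* We have $N=(I+D)(I+SD)^{-1}$, hence $NY^T=(I+D)Y^TQ$. The resolvent identity then gives (4). The Woodbury and Sherman–Morrison formulas give

$$Q=I-Y\theta NY^T,\qquad N_{ii}=\frac1{1-\theta_i+\theta_iq_i},\qquad e_i^TNY^T=N_{ii}\,y_i^TQ_{-i}.\tag{6}$$

Let $D>0$ have at most $2\alpha n$ entries above $M$. Split $h\in\mathbb R^n$ into its part $h_1$ on those entries and the remainder $h_2$. Since $a\|h_1\|\le\|Yh\|+b\|h_2\|$,

$$h^T(D^{-1}+S)h\ge\|h_2\|^2/M+\|Yh\|^2\ge c\|h\|^2.$$

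So $G=(D^{-1}+S)^{-1}=\theta N$ is bounded, and so is $N=G+I-SG$. Letting $D_i\to\infty$ in $G_{ii}=D_i/(1+D_iq_i)\le C$ gives $q_i\ge c$, while $q_i\le b^2$. Zero weights follow by continuity. Finally, (4) and (6) imply (5). □

On the deterministic side, for $\beta\ge0$ let

$$\tilde R(\beta)=\Big(I+\frac1n\sum_j\beta_jC_j\Big)^{-1},\qquad\tilde I(\beta)_i=\frac1n\operatorname{Tr}C_i\tilde R(\beta).$$

The resolvent identity yields

$$\|\tilde R(\beta)-\tilde R(\beta')\|+\|\tilde I(\beta)-\tilde I(\beta')\|\le Cn^{-1/2}\|\beta-\beta'\|_F.\tag{7}$$

**Lemma 3.** *Let $\beta_j$ be functions with $0\le\beta_j(x)\le1/x$, all but at most $\alpha n$ of them bounded by $M$. Then $\Phi(x)=\tilde I((\beta_j(x_j))_j)$ maps $\mathcal B$ into itself, and its positive fixed points lie in $[2m,K^2]^n$. If each $\beta_j$ is stable or zero, there is a unique fixed point $x^*$, and $\|x-x^*\|\le C\|x-\Phi(x)\|$ on $\mathcal B$.*

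*Proof.* The first claims follow from $\Phi_i\le K^2$ and $1/\Phi_i(x)\le K+K^2M+1/(2\min_jx_j)$.

For $x,x'\in\mathcal B$, put $d=\|\log x-\log x'\|$ and interpolate geometrically between $\beta(x)$ and $\beta(x')$. Along this path $|\dot\beta|\le d\beta$ and $\beta\le1/m$. Thus the derivative of $\tilde R$ lies between $\pm d(\tilde R-\tilde R^2)$, and $\tilde R-\tilde R^2\preceq\rho\tilde R$ with $\rho=K/(K+m)$. So $\Phi$ is a $\rho$-contraction for the logarithmic metric, which is equivalent to $\|\cdot\|$ on $\mathcal B$. □

Apply the lemma to

$$\beta(x,D)=\frac D{1+Dx}=\frac\theta{1-\theta+\theta x},$$

which is entrywise Lipschitz in $(x,\theta)\in\mathcal B\times[0,1]^n$. Call the resulting map $\Phi_D$ and its fixed point $\Lambda(D)$, and put $\tilde Q(D)=\tilde R(\beta(\Lambda(D),D))$. Lemma 3 at $x=\Lambda(D')$ and (7) give

$$\|\Lambda(D)-\Lambda(D')\|+\|\tilde Q(D)-\tilde Q(D')\|\le Cn^{-1/2}\|\theta-\theta'\|_F.\tag{8}$$

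**Theorem 1.** *For deterministic $D\in\mathcal A$, $\|\mathbb E'Q(D)-\tilde Q(D)\|\le C/\sqrt n$. Moreover, on an event $\mathcal G\subset\Omega$ of probability at least $1-Ce^{-cn}$, all $D\in\mathcal A$ and $B\in\{I_p,C_1,\dots,C_n\}$ satisfy*

$$\|q(D)-\Lambda(D)\|_F\le C,\qquad\Big|\frac1n\operatorname{Tr}B(Q(D)-\tilde Q(D))\Big|\le\frac C{\sqrt n}.$$

*Proof. Fluctuations.* For a matrix function $F(Y,\theta)$ on $\Omega\times\mathcal A$, let $\partial$ and $\nabla$ denote finite differences in $Y$ and in $\theta$. Call $F$ *tame* if

$$\|F\|\le C,\quad\|\partial F\|_F\le C\|\partial Y\|_F,\quad\|\nabla F\|\le C\|\nabla\theta\|,\quad\|\partial\nabla F\|_F\le C\|\partial Y\|_F\|\nabla\theta\|.$$

Sums, products and diagonal parts of tame functions are tame. So are bounded inverses, by $F^{-1}-F'^{-1}=F^{-1}(F'-F)F'^{-1}$. By Lemma 2 and (6), $N$, $Q$ and $q=\operatorname{Diag}(NS)/\operatorname{Diag}(N)$ are tame.

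For tame $F$ and $\|A\|_F\le1$, let $Z_\theta=\operatorname{Tr}A(F-\mathbb E'F)$. Under $\mathbb P'$ it is subgaussian with parameter $C/\sqrt n$, and its increments have parameter $C\|\theta-\theta'\|/\sqrt n$. The entropy integral of the cube in $\ell^\infty$ is $O(\sqrt n)$. Dudley's bound [14, Theorem 3.2] therefore gives $\sup_\theta|Z_\theta|\le C$ outside probability $Ce^{-3n}$. Apply this to $Q$ with $A=B/\|B\|_F$, and to $q$ with $A$ in a $\frac12$-net, of size $5^n$, of unit diagonal matrices.

*Means.* Fix $D$. Put $\delta=\mathbb E'q$, $\bar\beta=\beta(\delta,D)$ and $\hat\beta=\beta(q,D)$. The matrix $\Pi$ with columns $\pi_i=Q_{-i}y_i$ is bounded on $\Omega$ by (6). The resolvent identity gives $Q-\tilde R(\bar\beta)=(E_1+E_2+E_3)\tilde R(\bar\beta)$, where

$$E_1=\Pi(\bar\beta-\hat\beta)Y^T,\quad E_2=-\frac1n\sum_i\bar\beta_i\hat\beta_i\pi_i\pi_i^TC_i,\quad E_3=\sum_i\bar\beta_iQ_{-i}\Big(\frac{C_i}n-y_iy_i^T\Big).$$

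Let $v$ be a deterministic unit vector. Both $q_i-\delta_i$ (by tameness) and $y_i^Tv$ have fourth moments $O(n^{-2})$, so $\mathbb E'\|E_1v\|^2\le C/n$. Next, $nE_2v$ is $\Pi$ applied to a vector with bounded entries, so $\|E_2\|\le C/\sqrt n$. Finally $\mathbb EE_3=0$ and $\mathbb E\|E_3\|^2\le Cn^2$, so $\mathbb E'E_3$ is exponentially small. Hence $\|\mathbb E'Q-\tilde R(\bar\beta)\|\le C/\sqrt n$.

Since $Q_{-i}-Q$ has rank and norm at most one, $\delta_i=\frac1n\operatorname{Tr}C_i\mathbb E'Q+O(1/n)$. Thus $\|\delta-\Phi_D(\delta)\|\le C/\sqrt n$. Lemma 3 gives $\|\delta-\Lambda(D)\|\le C/\sqrt n$, and (7) concludes. □

Theorem 1 controls $q$ only in mean square. When the weights are determined by the past, every coordinate can be controlled.

**Proposition 1.** *Suppose that the $C_i$ take at most $k$ values, with $k$ fixed, and that each $D_j\ge0$ is a function of $w_1,\dots,w_{j-1}$. Let $v$ be a deterministic unit vector and $\varepsilon\in(0,1]$. Outside probability $n^Ce^{-cn\varepsilon^2}$, if $D\in\mathcal A$, then for all $i\ne j$ the numbers*

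$$v^T(Q-\tilde Q)v,\qquad q_j-\Lambda_j,\qquad v^TQ_{-j}y_j,\qquad y_i^TQ_{-ij}y_j,$$

*evaluated at $D$, are at most $\varepsilon$ in absolute value.*

*Proof.* It suffices to obtain the bound $C\varepsilon$ for $n^{-1/2}\le\varepsilon\le c$. Since $\Lambda(D)$ depends on the whole sample, we guess it in advance.

A *guess* consists of $\lambda\in\mathcal B$, constant on classes, and a combination $B$ of the $k$ matrices $C_i$ with coefficients in $[0,2/m]$. Its $2k$ parameters lie on a grid of mesh $1/n$, so there are at most $n^C$ guesses. Put $\beta=\beta(\lambda,D)$ and $B_l=B-\frac1n\sum_{j\le l}\beta_jC_j$. If $D\in\mathcal A$, rounding produces a *correct* guess, meaning that $\|\lambda-\Lambda(D)\|\le1/n$ and $0\preceq B_n\preceq(kK/n)I$.

Fix a guess and a set $J$ of at most two indices. Define

$$P_l=\Big(I+B+\sum_{j\le l,\ j\notin J}\big(D_jy_jy_j^T-\tfrac1n\beta_jC_j\big)\Big)^{-1},\qquad d_l=\max_i\Big|\frac1n\operatorname{Tr}C_iP_l-\lambda_i\Big|.$$

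We freeze the process at $P_{l-1}$ as soon as $B_l\not\succeq0$ or $d_{l-1}>m/2$. This decision depends only on $w_1,\dots,w_{l-1}$, and it ensures $\|P_l\|\le1$.

Consider an active step $l\notin J$, conditionally on the past. The matrix $P=(P_{l-1}^{-1}-\beta_lC_l/n)^{-1}$ is then known, and $P_{l-1}\preceq P\preceq I$. For a known $A$ with $\|A\|_1\le1$,

$$\operatorname{Tr}A(P_l-P_{l-1})=\beta_l\,\mathbb E\chi-\frac{D_l}{1+D_l\kappa}\,\chi+O(n^{-2}),$$

where $\chi=y_l^TPAPy_l$ and $\kappa=y_l^TPy_l$. By the singular value decomposition of $A$, $\chi$ has subexponential norm $O(1/n)$. By (2), $\mathbb E(\kappa-\lambda_l)^2\le C(d_{l-1}^2+1/n)$, and $\kappa\ge m/4$ outside probability $Ce^{-cn}$.

Replace $\kappa$ by $\max(\kappa,m/4)$. The fraction is then bounded and lies within $C|\kappa-\lambda_l|$ of $\beta_l$. So the increment has subexponential norm $O(1/n)$ and conditional mean $O((d_{l-1}+n^{-1/2})/n)$. If $A$ is known at time $l_0$, Bernstein's inequality for martingales gives, outside probability $Cne^{-cn\varepsilon^2}$,

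$$|\operatorname{Tr}A(P_l-P_{l_0})|\le C\|A\|_1\Big(\varepsilon+\frac1n\sum_{j<l}d_j\Big)\quad\text{for all }l\ge l_0.\tag{9}$$

We work on $\Omega$ and impose (9) for all guesses and for the following triples $(J,l_0,A)$: every $(J,0,C_i/n)$, and

$$(\emptyset,0,vv^T),\quad(\{j\},j,y_jy_j^T),\quad(\{j\},j,y_jv^T),\quad(\{i,j\},j,y_jy_i^T)\ \ (i<j).$$

In the last three cases $P_j=P_{j-1}$ is independent of $w_j$. By (2) and Assumption 2, we may also impose that the initial values $\operatorname{Tr}AP_j$ are within $C\varepsilon$ of $\frac1n\operatorname{Tr}C_jP_j$, $0$ and $0$ respectively.

For a correct guess, $\|P_0-\tilde Q(D)\|+d_0\le C/n$. Then (9) with $A=C_i/n$ and Gronwall's lemma give $d_l\le C\varepsilon$ for all $l$. So the process never freezes, and $\|P_n-Q_{-J}(D)\|\le C/n$. The four displayed triples give the four claims. □

## 3. EXISTENCE OF $\hat C$, AND A WIDER CLASS OF MAPPINGS $u$

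Replacing $(\hat C,\tau)$ by $(\hat C/\gamma,\tau/\gamma)$, we take $\gamma=1$. From now on $\tau$ is any measurable function of $W$. Additional randomness independent of $W$ is handled by conditioning.

**Assumption 3.** *The mapping $u\ge0$ is bounded, and $\tau_i\sup u>M$ for at most $\alpha n$ indices.*

With a suitable $M$, this holds when $\frac1n\sum\tau_i=O(1)$, as in [6]. It also holds with probability $1-e^{-cn}$ for i.i.d. scales of any fixed law. If it holds only on an event, our conclusions apply on that event.

**Assumption 4.** *For each $x>0$, the equation*

$$\frac1t-u(t)=\frac1x\tag{10}$$

*has a unique solution $t=\eta(x)>0$, and $\eta$ is $L$-Lipschitz for a fixed $L$.*

For stable $u$, the map $\eta$ is stable [5, Proposition 6] and $\eta(x)\le x$, so $L=1$ works. For bounded $u$ of class $C^1$, set

$$\sigma(u)=\inf\{t^2u'(t):t>0,\ tu(t)<1\}.$$

If $\sigma(u)>-1$, the left side of (10) decreases strictly wherever it is positive, and $\eta'=(1-tu(t))^2/(1+t^2u'(t))$ is bounded. So Assumption 4 holds. An example is $u(t)=e^{-t}$, which is not stable.

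Define

$$\ell(x)=1-\frac{\eta(x)}x\in[0,1),\qquad U(\lambda)=\tau\,u(\eta(\tau\lambda)),\qquad\Psi(\lambda)=\Phi_{U(\lambda)}(\lambda)=\tilde I\Big(\frac{\ell(\tau\lambda)}\lambda\Big).$$

The map $\Psi$ involves only $u$, $\tau$ and the $C_i$. Its fixed points solve $\tilde\Delta=\Lambda(U(\tilde\Delta))$, which is equation (6) of [5].

The parameter $\theta$ of $U(\lambda)$ is $V_\tau(\lambda)=\ell/(\ell+\lambda(1-\ell))$, with $\ell=\ell(\tau\lambda)$. Since $|x\ell'(x)|\le L+1$ almost everywhere, we have on $\mathcal B$, entrywise,

$$|V_\tau(\lambda)-V_{\tau'}(\lambda')|\le K_1|\lambda-\lambda'|+K_1\min(1,|\log(\tau/\tau')|)\tag{11}$$

for a constant $K_1$. Likewise, (7) gives

$$\|\Psi(\lambda)-\Psi(\lambda')\|\le Cn^{-1/2}\|\lambda-\lambda'\|_F.\tag{12}$$

Fix $z>0$. We use Section 2 with $M\max(1,1/z)$ in place of $M$, so that $U(\lambda)$ and $U(\lambda)/z$ lie in $\mathcal A$. Dividing $D$ by $z$ acts on $\theta$ as an entrywise Lipschitz map.

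Given a solution $\hat C$, let $t_i=\frac1nx_i^T(\hat C+I)^{-1}x_i$ and set

$$\hat D=\tau u(t),\qquad\Delta^-=q(\hat D),\qquad\bar\Delta=\Psi(\Delta^-),$$

$$\hat R_z=(\hat C+zI)^{-1}=z^{-1}Q(\hat D/z),\qquad\bar R_z=z^{-1}\tilde Q(U(\bar\Delta)/z).$$

**Proposition 2.** *On $\mathcal G$, however $\tau$ depends on $W$, equation (1) has a solution, and every solution satisfies*

$$\|\Delta^--\bar\Delta\|_F\le C,\qquad\|\bar\Delta-\Psi(\bar\Delta)\|\le\frac C{\sqrt n},\qquad\Big|\frac1p\operatorname{Tr}(\hat R_z-\bar R_z)\Big|\le\frac C{\sqrt n}.$$

*Proof.* By Sherman–Morrison, $t_i$ solves (10) with $x=\tau_i\Delta_i^-$, so $\hat D=U(\Delta^-)$. Conversely, if $\lambda=q(U(\lambda))$, the same formula shows that $YU(\lambda)Y^T$ solves (1) with $\Delta^-=\lambda$. Solutions thus correspond bijectively to fixed points of the continuous map $q\circ U:\mathcal B\to\mathcal B$. Brouwer's theorem provides one.

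Put $H(\theta)=q(D)-\Phi_D(q(D))$. By Theorem 1 and (7), there is a constant $K_0$ such that, for all $D\in\mathcal A$,

$$\|\Phi_D(q(D))-\Lambda(D)\|\le C/\sqrt n,\qquad\|H(\theta)\|_F\le K_0.\tag{13}$$

Since $\Delta^--\bar\Delta=H(V_\tau(\Delta^-))$, the first bound follows. The second follows from (12), and the third from Theorem 1, (8) and (11). □

On $\mathcal G$, every $\Delta^-$ therefore belongs to

$$\mathcal E=\{\lambda\in\mathcal B:\|\lambda-\tilde I(\beta)\|_F\le K_0\text{ for some }\beta\ge0\}.$$

This set depends on neither $W$ nor $\tau$. While $\mathcal B$ has width of order $n$, the bound $\|\tilde R\|_F\le\sqrt p$ gives

$$\mathcal W(\mathcal E)\le\frac{\sqrt p}n\,\mathbb E\Big\|\sum_ig_iC_i\Big\|_F+K_0\sqrt{2n}\le C\sqrt n.\tag{14}$$

## 4. CONCENTRATION OF $\hat C$ UNDER DEPENDENT SCALES

**Definition 1.** *The scales have* influence at most $s\in[0,n]$ *if, for each $i$, there is a positive diagonal matrix $\tau^{(i)}$, a function of $(w_j)_{j\ne i}$ only, with*

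$$\sum_j\min\big(1,|\log(\tau_j/\tau^{(i)}_j)|\big)\le s.$$

*They are* causal *if each $\tau_j$ is a function of $w_1,\dots,w_{j-1}$.*

Independent scales have $s=0$, and arbitrary rules $\tau_i=f_i(w_i)$ have $s=1$. An adversary who sees $W$ and changes any $s$ entries of a deterministic $\tau$ has influence at most $s$, with deterministic $\tau^{(i)}$. Causal scales include GARCH-type recursions, with no stationarity or mixing requirement. Put $\omega_s=\frac sn\log\frac{en}s$ and $\omega_0=0$.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\varepsilon\in(0,1]$, and let $A$ be deterministic with $\|A\|_1\le1$. Suprema are over all solutions of (1).*

*(i) If the scales have influence at most $s$, then*

$$\mathbb P\big(\sup\|\Delta^--\bar\Delta\|\ge C\omega_s+\varepsilon\big)\le Cne^{-cn\varepsilon^2}.$$

*(ii) If in addition $\tau^{(1)}$ is deterministic, then*

$$\mathbb P\big(\sup|\operatorname{Tr}A(\hat R_z-\bar R_z)|\ge C\omega_s+\varepsilon\big)\le Ce^{-cn\varepsilon^2}.$$

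*(iii) If instead the scales are causal and the $C_i$ take at most $k$ values, with $k$ fixed, then*

$$\mathbb P\big(\sup\big(\|\Delta^--\bar\Delta\|+|\operatorname{Tr}A(\hat R_z-\bar R_z)|\big)\ge\varepsilon\big)\le n^Ce^{-cn\varepsilon^2}.$$

*Proof.* We may assume $\varepsilon\ge C/\sqrt n$ and $A$ symmetric.

(i) Let $\Theta_i$ be the set of parameters $\theta$ of elements of $\mathcal A$ that lie in

$$V_{\tau^{(i)}}(\mathcal E)+K_1\{h:\|h\|\le1,\ \|h\|_1\le s\}.$$

It does not depend on $w_i$. By (11), on $\mathcal G$ it contains $V_\tau(\Delta^-)$ for every solution. For any $t\ge0$, the set in braces has width at most $st+n\mathbb E(|g_1|-t)_+=st+ne^{-t}$. Optimizing in $t$ and using (14) gives

$$\mathcal W(\Theta_i)\le C(\sqrt n+n\omega_s).$$

Condition on $(w_j)_{j\ne i}$. We may assume that some value of $w_i$ completes these columns to a matrix of $\Omega$, since otherwise $\mathcal G$ fails. By (4) for that completion, $\theta\mapsto Q_{-i}$ is Lipschitz for both $\|\cdot\|$ and $\|\cdot\|_F$. By (2), the process

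$$Z_\theta=w_i^TQ_{-i}w_i-\operatorname{Tr}C_iQ_{-i}$$

satisfies the hypothesis of (3). Apply (3), and (2) at one base point, with $x=cn\varepsilon^2$. This gives $\sup_{\Theta_i}|Z_\theta|/n\le C\omega_s+\varepsilon/2$ outside probability $3e^{-x}$.

On $\mathcal G$, Theorem 1, the rank-one bound and (13) give $H_i(\theta)=Z_\theta/n+O(n^{-1/2})$ uniformly. Hence, outside probability $Cne^{-cn\varepsilon^2}$, $\mathcal G$ holds and

$$\max_i\sup_{\theta\in\Theta_i}|H_i(\theta)|<C\omega_s+\varepsilon.\tag{15}$$

This proves (i).

(ii) Let $\Theta$ be the image of the deterministic set $\Theta_1$ under $D\mapsto D/z$. It obeys the same width bound. For a unit vector $v$, put $Z_\theta=n\,v^T(Q-\mathbb E'Q)v$ and $\zeta=NW^Tv$. By (4), $Z_\theta-Z_{\theta'}$ is the centered version of $\zeta^T(\theta'-\theta)\zeta'$.

By tameness, $(\zeta,\zeta')$ is a $C$-Lipschitz function of $W$ on $\Omega$. By (6), $\mathbb E'|\zeta_j|\le C\,\mathbb E|w_j^TQ_{-j}v|\le C$. So the mean term in (2) is at most $C\|\theta-\theta'\|_F$, and (3) applies under $\mathbb P'$. At a base point, $Z$ is $C\sqrt n$-Lipschitz in $W$. With the first claim of Theorem 1, it follows that

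$$\Big(\sup_\Theta|v^T(Q-\tilde Q)v|-C\omega_s\Big)_+,$$

which is at most $1$, has subgaussian norm $O(n^{-1/2})$. Diagonalizing $A$ and using the triangle inequality for that norm extends this to $\operatorname{Tr}A(Q-\tilde Q)$. Finally, (8) and Proposition 2 replace $\tilde Q(\hat D/z)$ by $\tilde Q(U(\bar\Delta)/z)$ at cost $C/\sqrt n$.

(iii) Let $\mu$ range over a grid of mesh $1/n$ of the points of $\mathcal B$ that are constant on classes. Apply Proposition 1 to all the weights $U(\mu)$ and $U(\mu)/z$, with $v$ ranging over an eigenbasis of $A$.

Given a solution, $\bar\Delta$ is constant on classes, so some $\mu$ is within $1/n$ of it. By Proposition 2, $\|V_\tau(\Delta^-)-V_\tau(\mu)\|_F\le C$. Use (5) with $v=y_i$ and the $i$-th weights set to zero. It gives

$$\Delta_i^-=q_i(U(\mu))+O(\varepsilon)=\Lambda_i(U(\mu))+O(\varepsilon)=\bar\Delta_i+O(\varepsilon),$$

where the last step uses (8) and (13). Similarly, (5) and (8) give $v^T(\hat R_z-\bar R_z)v=O(\varepsilon)$ for each $v$ in the eigenbasis. Rescaling $\varepsilon$ concludes. □

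**Corollary 1.** *Suppose that every $\lambda\in\Psi(\mathcal B)$ is within $K'\|\lambda-\Psi(\lambda)\|$ of a fixed point of $\Psi$, for a fixed $K'$. Then Proposition 2 and Theorem 2 hold with $\bar\Delta$ replaced by the nearest fixed point $\tilde\Delta$, including in $\bar R_z$. If $u$ is stable, this hypothesis always holds and $\tilde\Delta$ is unique.*

*Proof.* Proposition 2 gives $\|\bar\Delta-\tilde\Delta\|\le C/\sqrt n$, and (8) handles $\bar R_z$. If $u$ is stable, so is $x\mapsto1/(x+1/U_j(x))$, and Lemma 3 applies to $\Psi$. □

Stable $u$ and $s=0$ give Theorem 3 and Corollary 1 of [5], with Gaussian tails, no bound on the number of classes and no bound on $tu(t)$.

**Remark 1.** The bounds on $C_i$ in Assumption 1 and on $\tau$ in Assumption 3 are not stated in [5]. They cannot simply be dropped, because Corollary 1 of [5] fails without them. Take $u(t)=1/(2+2t)$ and $z=1$.

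- Let $x_1=\sqrt n\,e_1$, and let the other data be Gaussian on $e_1^\perp$. Then $(\hat R_1)_{11}=1-\ell(1)$, whereas the prediction is the strictly larger root of $\lambda+\ell(\lambda)=1$. The choice $\tau_1=1$ violates only the norm bound, and $\tau_1=n$ only the trace bound.
- Let $p<n/2$. Let the last coordinate of $w_i$ be $1/n$ with probability $n^{-2}$ and $0$ otherwise, the others being standard Gaussian. Then $(\hat R_1)_{pp}=1$ with probability at least $1-1/n$. For $\tau=\tau_0I$, however, $\ell(\tau_0\tilde\Delta)\le p/n$. As $\tau_0\to\infty$, this forces $\tilde\Delta$, and hence the predicted resolvent, to tend to $0$.

## 5. OPTIMALITY, AND THE NUMBER OF SOLUTIONS

In the next two propositions $W$ is standard Gaussian. With $S_i$ the $i$-th column of $S$ and $D_i$ set to zero, we use

$$q_i(D)=S_{ii}-S_i^TD^{1/2}(I+D^{1/2}SD^{1/2})^{-1}D^{1/2}S_i.\tag{16}$$

This is a Schur complement, so it lies between $\lambda_{\min}(S)$ and $S_{ii}$.

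For $\tau=I/n$ we get $\Delta_i^-=\|y_i\|^2+O(1/n)$. So the term $\sqrt{\log n/n}$ in Theorem 2(i) is attained. The term $\omega_s$ is attained too.

**Proposition 3.** *Let $p=n$, and let $u$ be bounded and satisfy Assumption 4, with $\ell\not\equiv0$. Suppose $s\le cn$ and $\sqrt n\,\omega_s\to\infty$. There are scales of influence at most $s$, with $\tau_j$ a function of $w_1,\dots,w_j$, such that with probability tending to one every solution has $\|\Delta^--\bar\Delta\|\ge c\omega_s$.*

*Proof.* Choose $x_0$ with $\ell(x_0)>0$. Let $J$ consist of the first $s$ indices $j\ge2$ with $n(y_1^Ty_j)^2\ge\log(n/s)$, or of all of them if there are fewer. Given $w_1$ with $\|y_1\|^2\ge0.9$, these events are independent, with probability at least $3s/n$ when $s/n$ is small. So $|J|=\lfloor s\rfloor$ with probability tending to one.

Set $\tau_j=x_0$ on $J$ and $\tau_j=1/n$ elsewhere, and take $\tau^{(i)}=I/n$. Since $\sum_j\hat D_j\le Cs$, the entries of $\bar\Delta$ lie in $[1-Cs/n,1]$. By Proposition 2 and the continuity of $u\circ\eta$, we have $\hat D_j\ge c$ for all but $O(1)$ indices of $J$. As $\hat D$ is bounded, (16) gives

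$$\Delta_1^-\le\|y_1\|^2-c\sum_{j\in J}\hat D_j(y_1^Ty_j)^2\le1+O_{\mathbb P}(n^{-1/2})-c'\frac sn\log\frac ns.$$

For small $s/n$ the last term dominates both $Cs/n$ and the random error. □

Thus influence at most $s$ guarantees convergence exactly when $s=o(n)$. Taking $s$ proportional to $n$ also shows that part (iii) fails if $\tau_j$ may depend on $w_j$ together with the past.

We turn to $u$. If $\sigma(u)<-1$, the left side of (10) is positive and increasing somewhere, while it tends to $+\infty$ at $0$. By Sard's theorem and the inverse function theorem, (10) then has two continuous branches of solutions $\eta_1<\eta_2$ near some $x_0>0$.

**Proposition 4.** *Let $u$ be bounded and have two such branches. For $p/n$ tending to a large enough constant and $\tau=\tau_0I$ with $\tau_0=x_0n/p$, with probability tending to one, equation (1) has at least $2^n$ solutions, and one of them has $\Delta_2^--\Delta_1^-\ge c$.*

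Here every $\tilde I(\beta)$ is a multiple of the identity, so the conclusion of Theorem 2(i) fails even for $s=0$.

*Proof.* Let $n/p\to\delta^2$ with $\delta$ small, and put $\Gamma=\tau_0S$. With probability tending to one, the spectrum of $\Gamma$ lies in $\mathcal I=[x_0(1-4\delta),x_0(1+4\delta)]$. The functions $v_a(x)=u(\eta_a(x))=1/\eta_a(x)-1/x$ are continuous on $\mathcal I$.

For each pattern $\nu\in\{1,2\}^n$, (16) shows that $x\mapsto\tau_0q\big(\tau_0(v_{\nu_j}(x_j))_j\big)$ maps $\mathcal I^n$ into itself. A Brouwer fixed point $x$ gives a solution with $\tau_0\Delta^-=x$ and $t_j=\eta_{\nu_j}(x_j)$. These solutions are distinct, because $\eta_1(\mathcal I)\cap\eta_2(\mathcal I)=\emptyset$ for small $\delta$.

Put $b_a=v_a(x_0)/(1+x_0v_a(x_0))$, so that $b_1>b_2$. By (16), uniformly in $\nu$,

$$\Big|x_i-\Gamma_{ii}+\sum_{j\ne i}b_{\nu_j}\Gamma_{ij}^2\Big|\le o_\delta(1)\sum_{j\ne i}\Gamma_{ij}^2,$$

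where $o_\delta(1)\to0$ as $\delta\to0$. Choose $\nu_j=1$ exactly when $\Gamma_{1j}^2>\Gamma_{2j}^2$. Given $w_1,w_2$, the pairs $\sqrt p\,(\Gamma_{1j},\Gamma_{2j})/x_0$, $j\ge3$, are i.i.d. centered Gaussian, with covariance tending to $I_2$. For independent standard Gaussians $\xi,\xi'$, the law of large numbers gives

$$x_2-x_1\ge x_0^2\delta^2\big((b_1-b_2)\,\mathbb E(\xi^2-\xi'^2)_+-o_\delta(1)\big)-o_{\mathbb P}(1).$$

The main term is positive for small $\delta$. □

Under Assumption 4, by contrast, each nondegenerate fixed point of $\Psi$ accounts for exactly one solution. Write $\Xi(\lambda)=\lambda-\Psi(\lambda)$.

**Theorem 3.** *Let Assumptions 1–4 hold with $\tau$ deterministic, and let $\Psi(\tilde\Delta)=\tilde\Delta$. Suppose that, for fixed $K'$ and $0<r\le m$,*

$$\|\lambda-\lambda'\|_F\le K'\|\Xi(\lambda)-\Xi(\lambda')\|_F\quad\text{on }\mathcal O=\{\lambda:\|\lambda-\tilde\Delta\|\le r\}.$$

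*Then, with probability at least $1-Ce^{-c\sqrt n}$, exactly one solution of (1) has $\Delta^-\in\mathcal O$.*

*Proof.* Let $\varepsilon=c_1n^{-1/4}$ with $c_1$ small. Outside probability $Cn^2e^{-cn\varepsilon^2}$, we have $\mathcal G$, (15) with $s=0$, and

$$|y_j^TQ_{-ij}(U(\tilde\Delta))y_i|\le\varepsilon\quad(i\ne j).\tag{17}$$

Indeed, the expression in (17) is linear in $y_i$, with an independent coefficient vector of norm at most $\|y_j\|$.

*Existence.* The hypothesis and (12) give $\|\lambda-\lambda'\|\le C\|\Xi(\lambda)-\Xi(\lambda')\|$ on $\mathcal O$. By invariance of domain, $\Xi$ has a continuous inverse on $\{\|h\|<r/C\}$. This inverse maps the compact convex set $\mathcal K=\{\|h\|\le\varepsilon,\ \|h\|_F\le K_0\}$ into $\mathcal E$. By (13) and (15), $H\circ V_\tau\circ\Xi^{-1}$ maps $\mathcal K$ into itself, so it has a fixed point $h$.

Put $\lambda=\Xi^{-1}(h)$ and $D=U(\lambda)$. Both $\lambda$ and $q(D)$ solve $x=\Phi_D(x)+h$ in $\mathcal B$. The right side is Lipschitz for the logarithmic metric with constant $\rho/(1-\varepsilon/m)<1$. Hence $\lambda=q(D)$, which gives a solution.

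*Uniqueness.* The values of $V_\tau$ lie in a box of admissible parameters whose sides are $[0,1)$ or $[0,M/(1+M)]$. There, $H$ is built from bounded linear maps, products and bounded inverses. Its second derivative in a direction $E$ with $\|E\|\le1$ thus has operator norm at most $C$.

Suppose that each entry of $E$ points toward the farther end of its side. Taylor's formula with step $t=n^{-1/4}$ and (13) give

$$t\|H'(\theta)E\|_F\le2K_0+Ct^2\sqrt n\le C.$$

Every direction is a difference of two such directions, so $\|H(\theta)-H(\theta')\|_F\le Cn^{1/4}\|\theta-\theta'\|$.

Let $\lambda,\lambda'\in\mathcal O$ come from two solutions. Both satisfy $\Xi=H\circ V_\tau$, so

$$\|\lambda-\lambda'\|_F\le Cn^{1/4}\|\lambda-\lambda'\|.$$

Also $\|\lambda-\tilde\Delta\|\le C\varepsilon$ by (15). By (4), the bound (17) then holds at $U(\lambda)$ with $C\varepsilon$ in place of $\varepsilon$. Now (5) with $v=y_i$ gives

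$$\|\lambda-\lambda'\|\le C\varepsilon\|\lambda-\lambda'\|_F\le Cc_1\|\lambda-\lambda'\|.$$

For small $c_1$ this forces $\lambda=\lambda'$. □

For example, take $u(t)=e^{-t}$, $C_i=I_p$, a fixed ratio $p/n<1/e$, and $\tau=\tau_0I$ with $\tau_0$ a large constant. The fixed points of $\Psi$ are the matrices $(x/\tau_0)I$ with $x/\tau_0+\ell(x)=p/n$, where $\ell=\eta e^{-\eta}$.

Two simple roots lie near those of $\ell(x)=p/n$. Since $\ell(x)$ and $x\ell'(x)$ vanish at infinity, the left side has positive derivative at every other root, so there is exactly one more. At each root the Jacobian of $\Psi$ is $\frac\psi n\mathbf 1\mathbf 1^T$ with $\psi\ne1$, and its entries vary by $O(r/n)$ on $\mathcal O$. Corollary 1 and Theorem 3 therefore apply, and (1) has exactly three solutions with probability at least $1-Ce^{-c\sqrt n}$.

## 6. CONCLUDING REMARKS

The estimate of the spectral distribution of $\hat C$ needs no independence between $\tau$ and $W$. The individual weights are more sensitive. They concentrate when each scale depends on its own datum, or on the past, but can fail to do so when it depends on both. For smooth $u$, the boundary for concentration of all solutions is $\sigma(u)=-1$.

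We have not treated that boundary case, nor causal scales with an unbounded number of classes. The exact exponential growth rate of the number of solutions when $\sigma(u)<-1$ is also left open.
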